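# Sorting Edges by PageRank: Bijection and Axiomatic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sort the edges of a directed multigraph by Edge PageRank and write down only the node in which each edge ends. We prove that this list determines the multigraph once the out-degrees, node weights, decay factor and tie-breaking order are known, and that every list occurs. Hence, in the directed configuration model of any size, the ranks of the edges entering a node form an exactly uniform random set. We also prove that this property, required for every tie-breaking order, can replace the Edge Swap axiom of Kucharczuk, Wąs and Skibski. Together with their other five axioms, it characterizes Edge PageRank.

## 1 Introduction

Edge centrality measures are often used to rank the links of a network. The owner of a website, for example, may want to know how many of the most important links point to that site. To interpret the answer, we need to know what it would be in a random network with the same degrees.

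For Edge PageRank [8], an exact answer seems unlikely. The importance of a link depends on where all links point, including the link itself. Thus, rewiring a network changes both the ends of the edges and their ranking. Earlier results on PageRank in such random networks are limit theorems that require assumptions on the degrees [6, 9, 12].

However, the axiomatization of Edge PageRank by Kucharczuk, Wąs and Skibski [17] points to a special case in which rewiring is simple. Their Edge Swap axiom says that two *equally* important edges can exchange their ends without any effect on centralities. In this paper, we ask what happens to the ranking when the ends of *all* edges are permuted.

To answer this question, we list the ends of the edges, from the most important edge to the least important one. We call this list the *code* of the graph. It records neither the centralities nor which edge occupies which position. We obtain the following results for directed multigraphs with self-loops allowed.

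- For fixed degrees, node weights, decay factor and tie-breaking order, the Edge PageRank code is a bijection between graphs and lists of ends (Theorem 1).
- Among measures that satisfy the five axioms of [17] other than Edge Swap, only Edge PageRank has this property for all graphs and all tie-breaking orders (Theorem 2).
- In the directed configuration model, the code is exactly uniform for every degree sequence (Theorem 9). In particular, a node receives the most important edge with probability proportional to its in-degree, whatever the out-degrees and weights are.
- For unit weights and a decay factor close enough to 1, a single scan of the code reveals the nodes in which a random walk gets trapped (Theorem 10). This extends the birthday-problem description of the cyclic points of a random mapping to arbitrary out-degrees.

The main difficulty lies in the characterization. The proof in [17] uses Edge Swap to cut selected edges while preserving all centralities. Our axiom concerns only rankings, and only the set of all rewirings at once. Moreover, we do not assume continuity or linearity. We overcome this by surrounding each edge with auxiliary edges of the same centrality and then using the bijection to construct a second graph with the same code.

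## 2 Preliminaries

We use the model of [17]. A *graph* is a tuple $G=(V,E,\phi,b)$ with finite sets of nodes $V$ and labeled edges $E$, and node weights $b:V\to\mathbb R_{\ge0}$. Function $\phi$ assigns to each edge $e$ its start $\phi_1(e)$ and its end $\phi_2(e)$. We write $e:(u,v)$ for an edge from $u$ to $v$, and put $n=|V|$ and $m=|E|$.

The sets of incoming and outgoing edges of $v$ are $E^-_v$ and $E^+_v$, and their sizes are $\deg^-_v$ and $\deg^+_v$. A *successor* of $u$ is a node reachable from $u$ by a nonempty path. A *sink* is a node without outgoing edges, and an *isolated node* has no incident edges. A *source edge* is an edge whose start has in-degree 0 and out-degree 1. It is *isolated* if no other edge is incident to its end.

Distinct nodes $u,v$ are *out-twins* if there is a bijection $\psi:E^+_v\to E^+_u$ that preserves the ends of edges. In particular, any two sinks are out-twins. *Redirecting* $u$ into $v$ deletes $u$ and its outgoing edges, makes its remaining incoming edges end in $v$, and adds $b(u)$ to $b(v)$.

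### 2.1 Edge PageRank

An *edge centrality measure* $F$ assigns a number $F_e(G)\ge0$ to every edge of every graph. *Edge PageRank* with decay factor $a\in[0,1)$ is the unique solution of

$$PR^a_e(G)=\frac1{\deg^+_u}\Big(b(u)+a\sum_{f\in E^-_u}PR^a_f(G)\Big),\qquad u=\phi_1(e).\tag{1}$$

Consider a walk that follows uniformly random outgoing edges and stops at sinks. Let $\pi_k(e)$ be the sum, over all nodes $v$, of $b(v)$ times the probability that the walk from $v$ uses $e$ in step $k+1$. Iterating Equation (1) gives

$$PR^a_e(G)=\sum_{k\ge0}a^k\pi_k(e).\tag{2}$$

### 2.2 Rewirings and Codes

A *rewiring* of $G$ is a graph obtained by permuting the ends of its edges. Thus, it has the same nodes, weights, edge labels, starts and in-degrees. We denote the set of rewirings by $\mathcal R(G)$. A *word* for $G$ is a sequence in $V^m$ in which each node $v$ occurs $\deg^-_v$ times. We denote the set of words by $\mathcal W(G)$. Listing the ends in a fixed order of edges shows that $|\mathcal R(G)|=|\mathcal W(G)|$.

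A *tie-breaking order* is a linear order $\prec$ on $E$. The *ranking* of a vector $x\in\mathbb R^E$ lists the edges by non-increasing value, with equal values ordered by $\prec$. The *$F$-ranking* of $G$ is the ranking of $F(G)$. If it is $e_1,\dots,e_m$, then the *$F$-code* of $G$ is the word $(\phi_2(e_1),\dots,\phi_2(e_m))$.

**Example 1.** Take nodes $1,2,3$ with weights $84,63,0$. Let edge $e_i$ start in node $i$, let all in-degrees be 1, and let $a=1/2$. The ranking depends on the rewiring, yet every word appears as a code exactly once.

| ends of $e_1,e_2,e_3$ | Edge PageRank | ranking | code |
|---|---|---|---|
| 1, 2, 3 | 168, 126, 0 | $e_1,e_2,e_3$ | 1, 2, 3 |
| 1, 3, 2 | 168, 84, 42 | $e_1,e_2,e_3$ | 1, 3, 2 |
| 2, 1, 3 | 154, 140, 0 | $e_1,e_2,e_3$ | 2, 1, 3 |
| 2, 3, 1 | 114, 120, 60 | $e_2,e_1,e_3$ | 3, 2, 1 |
| 3, 1, 2 | 132, 96, 66 | $e_1,e_2,e_3$ | 3, 1, 2 |
| 3, 2, 1 | 112, 126, 56 | $e_2,e_1,e_3$ | 2, 3, 1 |

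## 3 Axioms

In this section, we state the axioms and our two main theorems. The first five axioms come from [17], and the last one is new.

- **Node Deletion:** Deleting an isolated node changes no centrality.
- **Edge Deletion:** Deleting an edge that starts in $u$ does not change the centrality of any edge whose start is neither $u$ nor a successor of $u$.
- **Edge Multiplication:** Suppose that all $k$ outgoing edges of a node have the same end. Deleting all but one of them multiplies the centrality of the remaining one by $k$ and changes no other centrality.
- **Node Redirect:** Let $u,v$ be out-twins with bijection $\psi:E^+_v\to E^+_u$. After redirecting $u$ into $v$, each $e\in E^+_v$ has centrality $F_e(G)+F_{\psi(e)}(G)$. The other remaining edges keep their centralities.
- **Baseline:** The centrality of an isolated edge is the weight of its start.
- **Recoverability:** For every graph $G$ and every tie-breaking order on its edges, distinct rewirings of $G$ have distinct $F$-codes.

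**Theorem 1.** *For every $a\in[0,1)$, graph $G$ and tie-breaking order, the $PR^a$-code is a bijection from $\mathcal R(G)$ to $\mathcal W(G)$.*

**Theorem 2.** *An edge centrality measure satisfies Node Deletion, Edge Deletion, Edge Multiplication, Node Redirect, Baseline and Recoverability if and only if it equals $PR^a$ for some $a\in[0,1)$.*

Since $|\mathcal R(G)|=|\mathcal W(G)|$, Recoverability is equivalent to the statement that a uniformly random rewiring has a uniformly random code. Hence, it can be read as a fairness condition: if links are assigned at random, then the measure does not favor the backlinks of any node.

**Example 2.** Suppose that a number of link slots on websites are distributed in a draft. The sites move in a prescribed order $w_1,\dots,w_m$, with repetitions allowed. In each move, a site takes the most valuable remaining slot and points it to itself. The value of a slot is its Edge PageRank in the *final* network, so it depends on the later moves. Theorem 1 says that, for a fixed tie-breaking order, exactly one outcome is consistent with this rule.

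## 4 Proof of the Characterization

### 4.1 Edge PageRank Satisfies the Axioms

Edge PageRank satisfies the first five axioms by [17, Lemma 2]. Recoverability follows from Theorem 1, which we now prove. The idea is to insert a sorting step into Equation (1).

*Proof of Theorem 1.* For $x\in\mathbb R^E_{\ge0}$, let $x^\downarrow_1\ge\dots\ge x^\downarrow_m$ be its sorted entries. We use the classical fact that sorting does not increase the $\ell_1$ distance:

$$\|x^\downarrow-y^\downarrow\|_1=\int_0^\infty\big|\#\{e:x_e>t\}-\#\{e:y_e>t\}\big|\,dt\le\|x-y\|_1 .$$

Fix $w\in\mathcal W(G)$ and define $T_w:\mathbb R^E_{\ge0}\to\mathbb R^E_{\ge0}$ by

$$T_w(x)_e=\frac1{\deg^+_u}\Big(b(u)+a\sum_{i:\,w_i=u}x^\downarrow_i\Big),\qquad u=\phi_1(e).\tag{3}$$

Summing over the outgoing edges of each node, we get

$$\|T_w(x)-T_w(y)\|_1\le a\|x^\downarrow-y^\downarrow\|_1\le a\|x-y\|_1 .$$

By Banach's theorem, $T_w$ has a unique fixed point $x^*$. Let $e_1,\dots,e_m$ be its ranking, and let $G_w$ be the rewiring in which $e_i$ ends in $w_i$. The equation $x^*=T_w(x^*)$ is then Equation (1) for $G_w$. Thus, $PR^a(G_w)=x^*$ and $G_w$ has code $w$.

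Conversely, suppose that a rewiring $G'$ has code $w$. Then Equation (1) says that $PR^a(G')$ is a fixed point of $T_w$, so it equals $x^*$. Hence, the ranking of $G'$ is $e_1,\dots,e_m$ and $e_i$ ends in $w_i$. This means that $G'=G_w$. ∎

The same proof works if the edges are divided into classes, and the ends are permuted and listed within each class separately. With one class of size two and all other classes of size one, it shows that exchanging the ends of two edges never changes which of them is more important.

The proof also gives a decoding algorithm.

**Proposition 3.** *For a fixed rational $a\in[0,1)$ and integer weights, the rewiring with a given $PR^a$-code can be found in polynomial time.*

*Proof.* Let $a=p/q$ and $B=\sum_v b(v)$. In $G_w$, all edges that start in a non-sink $u$ have the same centrality $y_u$, and

$$q\deg^+_u\,y_u-p\sum_{f\in E^-_u}y_{\phi_1(f)}=q\,b(u).$$

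This is a nonsingular integer system whose columns have $\ell_1$ norm at most $2qm$. By Cramer's rule, distinct entries of $x^*$ differ by at least $\delta=(2qm)^{-n}$.

The $t$-th iterate of $T_w$ from the zero vector is within $\ell_1$ distance $a^tB/(1-a)$ of $x^*$. After polynomially many steps, this is below $\delta/2$. Then two entries of $x^*$ are equal exactly when their approximations differ by less than $\delta/2$, and unequal entries are ordered correctly. This gives the ranking of $x^*$, and hence $G_w$. The iterates have polynomial size, since their denominators divide $(q\cdot m!)^t$. ∎

### 4.2 Proof of Uniqueness

Now, let $F$ be any measure that satisfies all six axioms. We call an edge an *exit edge* if it ends in a sink. We call it an *inner edge* if it is neither a source edge nor an exit edge. The proof is by induction on the number of inner edges and has the following structure:

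- First, we identify the decay factor (Proposition 4 and Lemma 5).
- Then, we determine the centralities of inner edges and of edges tied with them (Lemma 6).
- Finally, we deal with the remaining exit edges (Lemma 7).

We begin with the facts from [17] that we need. Their proofs do not use Edge Swap.

**Proposition 4** ([17, Proposition 3 and Lemma 4]). *Suppose that $F$ satisfies Node Deletion, Edge Deletion, Node Redirect and Baseline. Then:*

*(a) adding a disjoint graph changes no centrality;*

*(b) setting the weight of a sink to zero changes no centrality;*

*(c) the centrality of a source edge is the weight of its start;*

*(d) there is a constant $a_F$ such that, in every graph with nodes $u,v,z$ of weights $x,y,0$ and edges $e_1:(u,v)$ and $e_2:(v,z)$, the centrality of $e_2$ is $a_Fx+y$.*

**Lemma 5.** *It holds that $a_F\in[0,1)$.*

*Proof.* Proposition 4d with $x=1$ and $y=0$ gives $a_F\ge0$. Suppose that $a_F\ge1$. Take nodes $u,v,z$ of weights $x,1,0$ and edges $e_1:(u,z)$ and $e_2:(v,v)$. By Proposition 4a, the centrality of $e_2$ does not depend on $x$, so we can choose $x$ greater than it. The code is then $(z,v)$.

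In the rewiring with $e_1:(u,v)$ and $e_2:(v,z)$, the centralities are $x$ and $a_Fx+1>x$. The code is again $(z,v)$, which contradicts Recoverability. ∎

In the rest of this section, we write $a=a_F$ and $PR=PR^a$. The next lemma is the key step.

**Lemma 6.** *Suppose that $F=PR$ on all graphs with fewer than $r$ inner edges. Let $G$ have $r$ inner edges, and let $f$ be one of them. Then:*

*(a) $F_f(G)=PR_f(G)$;*

*(b) $F_e(G)=PR_e(G)$ for every edge $e$ with $PR_e(G)=PR_f(G)$.*

*Proof.* Fix any tie-breaking order $\prec$ on $E$. We build a graph $H$ by adding to $G$ a new sink $z$ of weight zero and, for each $g\in E$, a set of $2m$ new source edges that end in $z$. We call them the *probes* of $g$. Each of them starts in its own new node of weight $F_g(G)$. The *block* of $g$ consists of $g$ and its probes. We extend $\prec$ by replacing each $g$ with its block, placing $m$ probes before $g$ and $m$ after it.

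By Proposition 4a and 4c, all edges in the block of $g$ have centrality $F_g(G)$ in $H$. Hence, the $F$-ranking of $H$ is the $F$-ranking of $G$ with each edge replaced by its block. Let $i(g)$ be the position of $g$ in the $F$-ranking of $G$. In $H$, edge $g$ is preceded by $q(g)=(2i(g)-1)m$ probes and has position $p(g)=q(g)+i(g)$. The $F$-code $w$ of $H$ has letter $\phi_2(g)$ at position $p(g)$, for each $g\in E$, and letter $z$ at all other positions.

By Theorem 1, some rewiring $H'$ of $H$ has *$PR$-code* $w$. Let $h(g)$ be the edge at position $p(g)$ in the $PR$-ranking of $H'$. We claim that

$$h(g)\text{ belongs to the block of }g,\qquad PR_{h(g)}(H')=F_g(G).\tag{4}$$

Indeed, probes are source edges in every rewiring. Thus, they have the same values and the same relative order in the $PR$-ranking of $H'$ as in the $F$-ranking of $H$. Among all probes, those of $g$ have numbers $q(g)-m+1,\dots,q(g)+m$. Only $m$ edges are not probes. So, in $H'$, the first probe of $g$ has position at most $q(g)+1\le p(g)$, and the last one has position at least $q(g)+m\ge p(g)$. Therefore, $h(g)$ lies weakly between these two probes. It follows that it has the same value as they do and lies weakly between them in $\prec$. This proves (4).

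In $H'$, edge $h(g)$ ends in $\phi_2(g)$ and all other edges of its block end in $z$. Rewiring preserves the set of source edges and the set of sinks. Hence, the inner edges of $H'$ are exactly the inner edges $g$ of $G$ with $h(g)=g$.

Suppose that $h(g)\ne g$ for some inner edge $g$ of $G$. Then $H'\ne H$, and $H'$ has fewer than $r$ inner edges. By assumption, $F(H')=PR(H')$. Thus, both $H$ and $H'$ have $F$-code $w$, which contradicts Recoverability. We conclude that $h(g)=g$ for every inner edge of $G$.

Next, we show that

$$PR_g(H')=PR_g(G)\quad\text{for every }g\in E.\tag{5}$$

Assign $PR_g(G)$ to each $g\in E$, and assign to each probe the weight of its start. Let $v$ be a non-sink of $G$. Its incoming edges in $H'$ are the edges $h(g)$ such that $g$ ends in $v$ in $G$. If such $g$ is inner, then $h(g)=g$. Otherwise, $g$ is a source edge, and its whole block has been assigned the value $F_g(G)=PR_g(G)$. So $v$ receives the same total value as in $G$. Our assignment therefore solves Equation (1) for $H'$, which proves (5).

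Part (a) follows from (4), (5) and $h(f)=f$.

For part (b), observe that $f$ has position $p(f)$ both in the $F$-ranking of $H$ and in the $PR$-ranking of $H'$. Edge $f$ and all probes have the same values in these two rankings. Hence, the same probes precede $f$ in both, and so does the same number of edges from $E$. By (5), this means that *$f$ has the same position in the $F$-ranking and in the $PR$-ranking of $G$*. This holds for every tie-breaking order.

Let $e\ne f$ satisfy $PR_e(G)=PR_f(G)$. Take a tie-breaking order in which $e$ and $f$ are adjacent, and transpose them. The position of $f$ in the $PR$-ranking changes. So its position in the $F$-ranking changes as well, which is possible only if $F_e(G)=F_f(G)$. Now (b) follows from (a). ∎

It remains to handle the other exit edges. We do so by creating a tie with an inner edge.

**Lemma 7.** *It holds that $F(G)=PR(G)$ for every graph $G$.*

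*Proof.* Let $G$ have $r\ge0$ inner edges, and assume the claim for graphs with fewer inner edges. Source edges are covered by Proposition 4c and inner edges by Lemma 6a. So let $e:(u,z)$ be an exit edge. If $u$ has an inner outgoing edge $f$, then $PR_e(G)=PR_f(G)$ and Lemma 6b applies. Hence, assume that all outgoing edges of $u$ are exit edges.

We make two reductions. Both preserve the number of inner edges. They also affect $F$ and $PR$ in the same way, because both measures satisfy the axioms.

First, we redirect all other sinks into $z$ and apply Edge Multiplication to $u$. Thus, we may assume that $e$ is the only outgoing edge of $u$.

Second, let $f_1,\dots,f_k$ be the incoming edges of $u$, where $k\ge0$. None of them is a self-loop. For each $i$, add a node $u_i$ of weight zero and an edge $e_i:(u_i,z)$, and move the end of $f_i$ to $u_i$. Call the resulting graph $G^*$. Redirecting $u_1,\dots,u_k$ into $u$ gives back $G$, so

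$$F_e(G)=F_e(G^*)+\sum_{i=1}^kF_{e_i}(G^*),$$

and the same holds for $PR$. In $G^*$, edge $e$ is a source edge and $PR_{e_i}(G^*)=ax_i$, where $x_i=PR_{f_i}(G^*)$. It therefore suffices to prove that $F_{e_i}(G^*)=ax_i$. There are two cases.

Suppose that $f_i$ is a source edge. Then $u_i$ is a successor only of the start of $f_i$. By Edge Deletion, Node Deletion and Proposition 4b, we can reduce $G^*$ to the path $f_i,e_i$ ending in a sink of weight zero, without changing the centrality of $e_i$. Proposition 4d gives $F_{e_i}(G^*)=ax_i$.

Suppose that $f_i$ is an inner edge. Let $G^\beta$ be $G^*$ with the weight of $u_i$ set to $\beta=(1-a)x_i$. In Equation (1), this affects only $e_i$, so

$$PR_{e_i}(G^\beta)=ax_i+\beta=x_i=PR_{f_i}(G^\beta).$$

Graph $G^\beta$ has $r$ inner edges, so Lemma 6b gives $F_{e_i}(G^\beta)=x_i$.

On the other hand, we can obtain $G^\beta$ from $G^*$ by adding a node $s$ of weight $\beta$ with one edge to $z$, and then redirecting $s$ into $u_i$. The addition does not affect $e_i$, by Edge Deletion and Node Deletion. The redirection increases its centrality by $\beta$, by Node Redirect and Proposition 4c. Hence, $F_{e_i}(G^*)=x_i-\beta=ax_i$. ∎

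This completes the proof of Theorem 2.

## 5 Comparison with Other Edge Centralities

In this section, we check Recoverability for several related measures.

*Other damping functions* [4] replace Equation (2) with $F^c_e(G)=\sum_kc_k\pi_k(e)$, where $c$ is a summable non-negative sequence with $c_0=1$. The first five axioms are linear identities that hold for $PR^a$ for every $a\in[0,1)$. Comparing the coefficients of $a^k$ shows that $F^c$ satisfies them too. On a path whose first node has weight 1 and whose other nodes have weight 0, edge number $k+1$ has centrality $c_k$. Thus, by Theorem 2, $F^c$ satisfies Recoverability if and only if $c_k=a^k$ for some $a\in[0,1)$. In particular, the heat kernel, $c_k=\tau^k/k!$ with $\tau>0$, violates it.

*PageRank of the start* assigns to each $e:(u,v)$ the value $\deg^+_u\cdot PR^a_e(G)$. It violates Recoverability for $a=1/2$. Take nodes $s,u,z$ of weights $3/2,1,0$, an edge $f$ from $s$, and edges $e_1\prec e_2$ from $u$. Let one edge end in $u$ and the other two in $z$. If $f$ ends in $u$, then $e_1$ and $e_2$ have value $7/4$. If $e_2$ ends in $u$, then they have value $4/3$. In both cases $f$ has value $3/2$ and the code is $(z,z,u)$.

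*Edge Betweenness* also violates Recoverability. Consider the two graphs from the proof of Lemma 5, with $e_2\prec e_1$. The centralities of $e_1,e_2$ are $1,0$ in the first graph and $2,2$ in the second. Both codes are $(z,v)$.

*Edge Katz centrality* $K^a$ is defined by Equation (1) without the division by $\deg^+_u$. Its domain consists of the graphs with $a\lambda<1$, where $\lambda$ is the spectral radius of the adjacency matrix. The contraction argument is not available here, but the bijection holds whenever the code is defined on all rewirings.

**Proposition 8.** *If $a\ge0$ and every rewiring of $G$ satisfies $a\lambda<1$, then for every tie-breaking order the $K^a$-code is a bijection from $\mathcal R(G)$ to $\mathcal W(G)$.*

*Proof.* Fix a word $w$ and define $T_w$ by Equation (3) without the division. Choose $M$ greater than $\|K^a(G')\|_1$ for all rewirings $G'$. Put $s(x)=M/\max(M,\|T_w(x)\|_1)$. By Brouwer's theorem, the map $x\mapsto s(x)T_w(x)$ has a fixed point $x$ in $\{x\ge0:\|x\|_1\le M\}$. Write $s=s(x)$.

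Let $G'$ be the rewiring in which the $i$-th edge in the ranking of $x$ ends in $w_i$. Then $x=s(aLx+\beta)$, where $\beta_e=b(\phi_1(e))$ and $L_{ef}$ indicates whether $f$ ends in the start of $e$ in $G'$. Matrix $L$ has the same spectral radius as the adjacency matrix of $G'$, so

$$x=\sum_{k\ge0}s^{k+1}(aL)^k\beta\le K^a(G').$$

Hence, $\|x\|_1<M$, which forces $s=1$. Thus, $x=K^a(G')$ and $G'$ has code $w$. The code is therefore a surjection between finite sets of equal size. ∎

## 6 Using Codes in Random Graphs

In this section, we fix the nodes, the weights, the edges with their starts, and a tie-breaking order. Only the ends are random. We say that they are *exchangeable* if any two graphs that are rewirings of each other are equally likely. One example is the *directed configuration model*, that is, a uniformly random element of $\mathcal R(G)$. Another is the model in which all edges draw their ends independently from a common distribution.

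**Theorem 9.** *Let $a\in[0,1)$. If the ends are exchangeable, then the $PR^a$-code has the same distribution as the list of ends in any fixed order of edges. In particular, the following hold in the directed configuration model, for every fixed set of nodes $U$ with total in-degree $k\ge1$.*

*(a) The positions in the $PR^a$-ranking of the edges that end in $U$ form a uniformly random $k$-element subset of $\{1,\dots,m\}$.*

*(b) Let $D_U(t)$ be the fraction of these edges with Edge PageRank greater than $t$, and let $D(t)$ be the corresponding fraction of all edges. For every $\varepsilon>0$,*

$$\Pr\Big[\sup_t|D_U(t)-D(t)|>\varepsilon\Big]\le2m\,e^{-2k\varepsilon^2}.$$

*Proof.* Conditionally on the in-degrees, the graph is a uniformly random rewiring. So the unsorted list of ends is a uniformly random word, and by Theorem 1 so is the code. This proves the first statement and (a).

For (b), let $N_j$ count the edges that end in $U$ among the first $j$ edges of the ranking. By (a) and Hoeffding's inequality for sampling without replacement [16], we have $\Pr[|N_j/k-j/m|>\varepsilon]\le2e^{-2k\varepsilon^2}$. The edges above any threshold form a prefix of the ranking, so a union bound over $j=1,\dots,m$ completes the proof. ∎

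Thus, the Wilcoxon rank-sum test, with its usual null distribution, is an exact test of whether a given set of nodes has better backlinks than the configuration model predicts.

The code also carries information that does not mention centrality. A *trap* is a nonempty, strongly connected set of non-sinks that no edge leaves. Such sets, known as rank sinks, motivated the decay factor in PageRank [18]. Let $Q(G)$ be the union of all traps of $G$. For a set of nodes $A$, let $d(A)=\sum_{v\in A}\deg^+_v$.

We *scan* a word from left to right and divide it into consecutive nonempty segments. The current segment is *completed* as soon as its length equals $d(A)$, where $A$ is the set of its letters. The scan stops when the word ends, or when the next letter is a sink or occurs in a completed segment. Let $S(w)$ be the set of letters in the completed segments of $w$.

**Theorem 10.** *Fix the nodes, the edges and their starts, and let all weights be 1. There is $a_0<1$ such that, for every $a\in(a_0,1)$ and every choice of ends, the $PR^a$-code $w$ of the resulting graph $G$ satisfies $S(w)=Q(G)$.*

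*Consequently, if the ends are exchangeable, then $Q(G)$ has the same distribution as $S$ applied to the list of ends in any fixed order of edges.*

*Proof.* Edge PageRank is a rational function of $a$, and there are finitely many choices of ends. Hence, on some interval $(a_0,1)$, the ranking of each of these graphs does not depend on $a$. Fix $G$, and put $Q=Q(G)$ and $j=d(Q)$.

We apply standard facts on finite Markov chains to Equation (2). If $e$ starts outside $Q$, then its start is transient, so $PR^a_e(G)$ has a finite limit $x_e$ as $a\to1$. If $e$ starts in $Q$, then $(1-a)PR^a_e(G)$ has a positive limit $y_e$. We put $y_e=0$ for edges that start outside $Q$.

It follows that the $j$ edges starting in $Q$ come first in the ranking. The set of their ends is exactly $Q$. Indexing edges by their positions, we have $y_1\ge\dots\ge y_j>0$ and $x_{j+1}\ge\dots\ge x_m$. Sum Equation (1) over the edges that start in a set $A$ of non-sinks. Passing to the limit gives

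$$\sum_{\phi_1(e)\in A}y_e=\sum_{\phi_2(e)\in A}y_e,\tag{6}$$

and, if $A\cap Q=\emptyset$,

$$\sum_{\phi_1(e)\in A}x_e=|A|+\sum_{\phi_2(e)\in A}x_e.\tag{7}$$

All edges in (7) start outside $Q$, because no edge leaves $Q$.

Suppose that a segment is completed at position $i\le j$, and let $A$ be the set of the first $i$ letters. Completed segments have disjoint sets of letters, so $d(A)=i$. The left side of (6) has $i$ terms and is at most $y_1+\dots+y_i$. The right side includes $y_1,\dots,y_i$, so it has no other positive term. Thus, no letter of $A$ occurs at positions $i+1,\dots,j$. As $Q$ contains no sinks, the scan reads all of the first $j$ letters.

Within a segment, consider the total out-degree of its distinct letters minus its length. This difference is non-negative after the first letter and decreases by at most one with each further letter. So it is positive as long as the segment is not completed. Since $d(Q)=j$, a segment is completed exactly at position $j$, unless $j=0$.

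Finally, suppose that a further segment is completed, at positions $j+1,\dots,j+i$. Its set of letters $A$ consists of non-sinks, is disjoint from $Q$, and satisfies $d(A)=i$. The left side of (7) is at most $x_{j+1}+\dots+x_{j+i}$, while the right side is greater. This contradiction shows that $S(w)=Q$.

Traps do not depend on weights, so the last statement follows from Theorem 9. ∎

If every non-sink has out-degree 1, then the segments are single letters and the scan stops at the first sink or repeated letter. This is the classical description of the cyclic points of a random mapping.

**Example 3.** Take nodes $u,v$ of out-degree 2 and a sink $z$. A word completes a segment if it begins with $uu$ or $vv$ (18 words), or if it begins with $uv$ or $vu$ and avoids $z$ (8 words). Hence, exactly 26 of the 81 graphs have a trap.

## 7 Related Work

Altman and Tennenholtz [2] axiomatized simplified PageRank. Wąs and Skibski characterized PageRank with decay [20] and other feedback centralities [21]. The closest work is that of Kucharczuk, Wąs and Skibski [17]. We take from it the model, five axioms, Proposition 4, the pair of graphs used in Lemma 5, and the idea of imitating an edge by a source edge of equal centrality.

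Chen, Litvak and Olvera-Cravioto [9] found the limiting distribution of PageRank in the directed configuration model, and Garavaglia, van der Hofstad and Litvak [12] treated general local limits. In the limit of [9], the edges entering a typical node carry independent, identically distributed values. Cai et al. [6] studied the top-ranked nodes under heavy-tailed in-degrees. These papers describe the values of PageRank, which Theorem 9 does not. In turn, Theorem 9 gives the exact joint distribution of the ends at all ranks, for every finite degree sequence.

Recovering a structure from a sorted list is the idea behind the Burrows–Wheeler transform [5] and the Gessel–Reutenauer bijection [13]. On a cycle with a small positive decay factor, Edge PageRank orders the edges lexicographically by the weights read backwards. The weights of the nodes in our code then form a Burrows–Wheeler transform. That transform has been extended to other orders on strings [14] and to Wheeler graphs [11]. We are not aware of a version based on a centrality measure. Sorting edges by the PageRank they carry appears, for a different purpose, in the analysis of local graph partitioning [3].

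For out-degree 1, the distributional statement in Theorem 10 goes back to Foata and Fuchs [10]; see also [1, 15]. For larger constant out-degree, strongly connected automata have been counted through recurrences [19], and their random counterparts have been described asymptotically [7]. Theorem 10 gives a bijective description of the union of all traps that preserves arbitrary in-degrees and out-degrees.

## 8 Conclusions

We showed that sorting edges by Edge PageRank gives a bijection between the rewirings of a directed multigraph and the lists of their ends. Together with five known axioms, this property characterizes Edge PageRank. It also yields exact distributions for the ranks of backlinks and for the union of traps in random graphs with exchangeable ends.

Two questions remain open. First, our uniqueness proof uses all tie-breaking orders, and we do not know whether a uniform code under random tie-breaking would suffice. Second, our decoding algorithm slows down as the decay factor approaches 1. It would be interesting to know whether decoding is polynomial when the decay factor is part of the input.
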